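\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{trace}

\begin{document}

\title[A short proof of the Nystr\"om rates for FLR]{A Short Proof of the Convergence Rates of the Regularised Nystr\"om Method for Functional Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gupta and Sivananthan showed that Nystr\"om subsampling preserves the optimal prediction and estimation rates of kernel ridge regression in the functional linear model. We prove their theorem, under the same hypotheses, in about a page. Both rates come from one inequality, obtained by testing the normal equations against one vector. The only probabilistic tools are the variance of an i.i.d.\ mean and Markov's inequality. These suffice because the kernel operator and the covariance operator are both of trace class, which keeps the regularization parameter above the sampling error of the covariance. With two further elementary lemmas, we lower the required subsample size from $\lambda^{-b}$ to $\lambda^{-1}$, where $\lambda$ is the regularization parameter and $b$ is the exponent of eigenvalue decay.
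\end{abstract}

\keywords{Functional linear regression, reproducing kernel Hilbert space, Nystr\"om subsampling, Galerkin method, elementary proof}
\maketitle

\section{Introduction}
In the functional linear regression (FLR) model \cite{RD}, a real response depends on a random curve through
\begin{equation}\label{model}
Y=\int_S X(t)\beta^*(t)\,dt+\epsilon .
\end{equation}
Throughout, $S\subset\mathbb{R}^d$ is compact, $\E\|X\|_{L^2}^2<\infty$, and the noise $\epsilon$ is centred, independent of $X$ and of variance $\sigma^2<\infty$. One observes $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$ and wishes to recover the slope $\beta^*$. Ridge regression in a reproducing kernel Hilbert space (RKHS) does this at the minimax rate \cite{YC,CY}, but solving its linear system takes $O(n^3)$ operations. The Nystr\"om method \cite{WS} searches only in the space generated by $m$ of the observed curves, and takes $O(m^2n)$.

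Gupta and Sivananthan \cite[Theorem 3.1]{GS} proved that the rates survive this restriction. They treat the prediction error and the estimation error separately and split each into four terms. The terms are bounded with the help of nine supplementary lemmas, five of which are quoted from other works. The purpose of this paper is to give a direct proof, which relies on no result from the learning theory literature.

\subsection{Related work}
The argument in \cite{GS} adapts that of Rudi, Camoriano and Rosasco \cite{RCR}, which combines a resolvent formula for the estimator with concentration bounds for weighted empirical operators. This approach was extended to regression over Hilbert spaces and to a scale of norms by Lin and Cevher \cite{LC}, and recently to a wider range of source conditions by Wang and Wang \cite{WW}. These three papers assume bounded features and Bernstein-type noise, so they do not contain the theorem of \cite{GS}. Other treatments include the regularized projection analysis of \cite{KPT} and the bounds in expectation of \cite{Mu}. For ridge regression without subsampling, Mourtada and Rosasco \cite{MR} gave an elementary analysis by exchangeability and operator convexity.

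Our ingredients have precedents. Step~1 of the proof is a form of C\'ea's lemma for Galerkin methods \cite{Cea}, and the corresponding best approximation property of Nystr\"om solutions appears in \cite[Section 3.5]{FT}. The unweighted covariance estimate in Step~2 is classical (see \cite{SZ}). Step~3 starts, as do \cite{RCR,GS}, from the fact that the covariance of the subsample vanishes on the orthogonal complement of the Nystr\"om space. What we add is the observation that in the setting of \cite{GS} the unweighted estimate already gives the optimal rates, and a way of combining these facts that needs no formula for the estimator. The sources of the two lemmas used for the extension are given in Section~\ref{supp}.

\subsection{Contributions}
\begin{itemize}[label={}]
\item \textbf{A short proof:} Theorem~\ref{main} is the main theorem of \cite{GS}. One argument gives both of its rates under either of its moment assumptions. It uses no resolvent identities, no weighted operator concentration, and no Cordes or Bernstein inequality.\vspace{1.5mm}
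\item \textbf{A smaller subsample:} Theorem~\ref{ext} gives the same rates for $m\gtrsim\lambda^{-1}$, with no logarithmic factor and no lower bound on the eigenvalues. This extension is not used in the proof of Theorem~\ref{main}.
\end{itemize}

\noindent
Section~\ref{prelim} describes the estimator. Section~\ref{results} contains the assumptions, the two theorems and their proofs. Section~\ref{supp} proves the two lemmas needed for Theorem~\ref{ext}.

\subsection{Notations}
Inner products and norms without a subscript are those of the RKHS $\cH$. The operator and Hilbert--Schmidt norms are $\|\cdot\|_{\op}$ and $\|\cdot\|_{\HS}$, and $f\otimes f$ is the operator $g\mapsto\langle f,g\rangle f$ on the Hilbert space containing $f$. We write $x\lesssim y$ if $x\le cy$ with $c$ independent of $n$, $m$ and $\lambda$. For a random variable $W$, we write $W\lesssim_p y$ if for each $\delta\in(0,1)$ there is such a constant $c_\delta$ with $P(W\le c_\delta y)\ge1-\delta$. This relation is preserved by sums and products of nonnegative variables. By Markov's inequality, it holds whenever $W\geq0$ and $\E W\lesssim y$.

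\section{Preliminaries}\label{prelim}
We keep the setting of \cite{GS}. The space $\cH$ has a measurable reproducing kernel $k$ on $S$ with $\sup_t k(t,t)\le\kappa$. Let $J:\cH\to L^2(S)$ be the inclusion, and put
\[
T=JJ^*,\qquad C=\E[X\otimes X],\qquad \Lambda=T^{\frac12}CT^{\frac12},\qquad A=J^*CJ .
\]
Both $T$ and $C$ are of trace class:
\begin{equation}\label{traces}
\tr T\le\kappa|S|,\qquad \tr C=\E\|X\|_{L^2}^2 .
\end{equation}
The first bound follows by integrating Bessel's inequality $\sum_j u_j(t)^2\le k(t,t)\le\kappa$, valid for orthonormal $u_j\in\cH$.

As in \cite{GS}, $\cH$ is identified with the range of $T^{1/2}$. If $J$ is not injective, this means replacing $\cH$ by $(\ker J)^\perp$, which changes neither $T$ nor the estimator. In particular $\cH$ is separable. The partial isometry $U$ in the polar decomposition $J^*=UT^{1/2}$ satisfies
\begin{equation}\label{polar}
JU=T^{\frac12},\qquad A=U\Lambda U^*,\qquad AU=U\Lambda ,
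\end{equation}
and $A$ and $\Lambda$ have the same nonzero eigenvalues. We can therefore work in $\cH$ alone. With $\phi=J^*X$ and $\phi_i=J^*X_i$, we have
\[
Y_i=\langle\beta^*,\phi_i\rangle+\epsilon_i,\qquad A=\E[\phi\otimes\phi].
\]

\subsection{Nystr\"om subsampling estimator}
Choose $m\le n$ of the observations uniformly without replacement, independently of the data. (Remark~\ref{replacement} covers sampling with replacement.) The observations are i.i.d., so we may assume that the first $m$ are chosen. For $\lambda>0$, the estimator is
\begin{equation}\label{estimator}
\hat\beta_m=\arg\min_{\beta\in\cH_m}\ \frac1n\sum_{i=1}^n\big(Y_i-\langle\beta,\phi_i\rangle\big)^2+\lambda\|\beta\|^2,
\end{equation}
where $\cH_l=\operatorname{span}\{\phi_1,\dots,\phi_l\}$. Let $P_l$ be the orthogonal projection onto $\cH_l$, with $P_0=0$, and let $\hat A_l=\frac1l\sum_{i\le l}\phi_i\otimes\phi_i$. We use a population norm, its empirical versions for $l\in\{m,n\}$, and its dual:
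\begin{gather*}
\|f\|_\lambda^2=\langle(A+\lambda I)f,f\rangle,\qquad
\|f\|_l^2=\langle(\hat A_l+\lambda I)f,f\rangle,\\
\|f\|_*^2=\langle(A+\lambda I)^{-1}f,f\rangle .
\end{gather*}
The inner product of $\|\cdot\|_n$ is written $\langle\cdot,\cdot\rangle_n$. Note that
\begin{equation}\label{norms}
\|f\|_\lambda^2=\|C^{\frac12}f\|_{L^2}^2+\lambda\|f\|^2,\qquad
\langle f,g\rangle\le\|f\|_\lambda\|g\|_* .
\end{equation}

\section{Main Results}\label{results}
The three assumptions below are those of \cite{GS}. After each we record an immediate consequence.

\begin{assumption}\label{as1}
$\beta^*=T^{\frac12}\Lambda^sh$ for some $h\in L^2(S)$ and $s\in[0,\frac12]$.
\end{assumption}
By \eqref{polar}, $\beta^*=U\Lambda^sh=A^sUh$ as an element of $\cH$. Since $x^{2s}/(x+\lambda)\le(x+\lambda)^{2s-1}\le\lambda^{2s-1}$ for $x\ge0$,
\begin{equation}\label{source}
\lambda^2\|\beta^*\|_*^2\le\lambda^{1+2s}\|h\|_{L^2}^2 .
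\end{equation}

\begin{assumption}\label{as2}
The eigenvalues of $\Lambda$ satisfy $i^{-b}\lesssim\tau_i\lesssim i^{-b}$, uniformly in $i\in\mathbb{N}$, for some $b>1$.
\end{assumption}
The upper bound controls the effective dimension:
\begin{equation}\label{dimension}
\cN(\lambda):=\E\|\phi\|_*^2=\sum_i\frac{\tau_i}{\tau_i+\lambda}
\lesssim\int_0^\infty\frac{dx}{1+\lambda x^b}\lesssim\lambda^{-\frac1b}.
\end{equation}

\begin{assumption}\label{as3}
At least one of the following holds.
\begin{enumerate}[label=\emph{(\roman*)}]
\item For some $M>0$ and all $f\in L^2(S)$, $\ \E\langle X,f\rangle_{L^2}^4\le M\big(\E\langle X,f\rangle_{L^2}^2\big)^2$.
\item $\sup_\omega\|X(\cdot,\omega)\|_{L^2}<\infty$.
\end{enumerate}
\end{assumption}
In both cases there is a constant $L>0$ such that
\begin{equation}\label{moment}
\E\big[\|\phi\|^2\langle\phi,f\rangle^2\big]\le L\langle Af,f\rangle\qquad\text{for all }f\in\cH .
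\end{equation}
Under (ii), take $L=\sup_\omega\|\phi\|^2$. Under (i), let $(u_j)$ be an orthonormal basis of $\cH$. The Cauchy--Schwarz inequality gives $\E[\langle\phi,u_j\rangle^2\langle\phi,f\rangle^2]\le M\langle Au_j,u_j\rangle\langle Af,f\rangle$, and summing over $j$ gives \eqref{moment} with $L=M\tr A$. Summing \eqref{moment} over $f=u_j$ shows that $\E\|\phi\|^4\le L\tr A<\infty$.

\begin{theorem}[{\cite[Theorem 3.1]{GS}}]\label{main}
Let Assumptions \ref{as1}--\ref{as3} hold, let $\lambda=n^{-\frac{b}{1+b+2sb}}$, and let $m$ satisfy $\lambda\gtrsim m^{-\frac1b}\ge n^{-\frac1b}$. Then
\begin{enumerate}[label=(\alph*)]
\item $\|C^{\frac12}(\beta^*-\hat\beta_m)\|_{L^2}\lesssim_p n^{-\frac{b(1+2s)}{2(1+b+2sb)}}$;
\item $\|\beta^*-\hat\beta_m\|_{\cH}\lesssim_p n^{-\frac{bs}{1+b+2sb}}$.
\end{enumerate}
\end{theorem}

\subsection{Proof of parts (a) and (b)}
\begin{proof}
Put $e=\hat\beta_m-\beta^*$. The two rates are $\lambda^{s+1/2}$ and $\lambda^s$, so by \eqref{norms} both follow from
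\begin{equation}\label{goal}
\|e\|_\lambda^2\lesssim_p\lambda^{1+2s}.
\end{equation}

\medskip\noindent
\textit{Step 1: The normal equations.} The first order condition for \eqref{estimator} is
\[
\langle e,v\rangle_n=\langle z,v\rangle\quad\text{for all }v\in\cH_m,
\qquad\text{where }z=\frac1n\sum_{i=1}^n\epsilon_i\phi_i-\lambda\beta^* .
\]
The vectors $\epsilon_i\phi_i$ are independent and centred. By \eqref{source}, \eqref{dimension} and $n^{-1}=\lambda^{1+2s+1/b}$,
\begin{equation}\label{noise}
\E\|z\|_*^2=\frac{\sigma^2\cN(\lambda)}{n}+\lambda^2\|\beta^*\|_*^2\lesssim\lambda^{1+2s}.
\end{equation}
Let $\Theta$ be any number with $\|f\|_\lambda^2\le\Theta\|f\|_n^2$ for all $f\in\cH$, and let $r$ be any element of $\beta^*+\cH_m$. Both may depend on the data. Then $v=e+r$ lies in $\cH_m$, and expanding $\|r\|_n^2=\|v-e\|_n^2$ gives
\begin{align*}
\|e\|_n^2-\|r\|_n^2&=2\langle z,v\rangle-\|v\|_n^2\\
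&\le2\sqrt\Theta\,\|z\|_*\|v\|_n-\|v\|_n^2\le\Theta\|z\|_*^2 .
\end{align*}
Hence
\begin{equation}\label{basic}
\|e\|_\lambda^2\le\Theta\|r\|_n^2+\Theta^2\|z\|_*^2 .
\end{equation}

\medskip\noindent
\textit{Step 2: Choice of $\Theta$.} By \eqref{traces}, $C^{1/2}T^{1/2}$ is a product of two Hilbert--Schmidt operators, so its singular values $\sqrt{\tau_i}$ are summable. Since $\tau_i\gtrsim i^{-b}$, the hypotheses force $b>2$. Thus $\lambda\gtrsim m^{-1/b}\ge m^{-1/2}\ge n^{-1/2}$. For $l\in\{m,n\}$, the operator $\hat A_l$ is an average of $l$ i.i.d.\ terms with mean $A$, so
\[
\E\|\hat A_l-A\|_{\HS}^2\le\frac{\E\|\phi\|^4}{l}\lesssim\lambda^2 .
\]
Therefore
\[
\Theta:=1+\lambda^{-1}\max_{l\in\{m,n\}}\|\hat A_l-A\|_{\op}\lesssim_p1 .
\]
The numbers $\|f\|_\lambda^2$ and $\|f\|_l^2$ are both at least $\lambda\|f\|^2$, and they differ by at most $(\Theta-1)\lambda\|f\|^2$. So each is at most $\Theta$ times the other.

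\medskip\noindent
\textit{Step 3: Choice of $r$.} Take $r=\beta^*-P_m\beta^*$. It is orthogonal to $\phi_1,\dots,\phi_m$, so $\hat A_mr=0$ and $\|r\|^2=\langle r,\beta^*\rangle$. Consequently
\[
\|r\|_\lambda^2\le\Theta\|r\|_m^2=\Theta\lambda\langle r,\beta^*\rangle\le\Theta\lambda\|r\|_\lambda\|\beta^*\|_* .
\]
It follows that $\|r\|_n^2\le\Theta\|r\|_\lambda^2\le\Theta^3\lambda^2\|\beta^*\|_*^2$. Now \eqref{basic}, \eqref{source} and \eqref{noise} give
\[
\|e\|_\lambda^2\le\Theta^4\lambda^2\|\beta^*\|_*^2+\Theta^2\|z\|_*^2\lesssim_p\lambda^{1+2s}. \qedhere
\]
\end{proof}

\subsection{A smaller subsample}
The condition on $m$ in Theorem~\ref{main} reads $\lambda^{-b}\lesssim m\le n$. It can be met for large $n$ only if $b^2\le1+b+2sb$, which requires $b\le1+\sqrt2$. Different choices of $\Theta$ and $r$ in \eqref{basic} remove this restriction, and they make no use of the inequality $b>2$.

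\begin{theorem}\label{ext}
Let Assumptions \ref{as1} and \ref{as3} hold, and let $\tau_i\lesssim i^{-b}$ for some $b>1$. If $\lambda=n^{-\frac{b}{1+b+2sb}}$ and $\lambda^{-1}\lesssim m\le n$, then conclusions (a) and (b) of Theorem~\ref{main} hold.
\end{theorem}

\begin{proof}
The estimates \eqref{source}--\eqref{moment} and Step~1 are unchanged. Lemmas~\ref{comparison} and~\ref{residual} provide $\Theta$ and $r$ that are admissible in \eqref{basic} and satisfy
\[
\E\Theta\le2+\frac{L\cN(\lambda)}{n\lambda}\lesssim1+\lambda^{2s}\lesssim1,
\qquad
\E\|r\|_n^2\lesssim\lambda^2\|\beta^*\|_*^2\lesssim\lambda^{1+2s}.
\]
Together with \eqref{noise} and Markov's inequality, this gives \eqref{goal}.
\end{proof}

Since $\lambda\le1$, Theorem~\ref{ext} contains Theorem~\ref{main}. Its proof uses only \eqref{source}--\eqref{moment}, so it applies to i.i.d.\ features $\phi_i$ that satisfy these bounds in any separable Hilbert space.

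\begin{remark}\label{replacement}
Both theorems also hold if the $m\le n$ indices are drawn with replacement. Suppose that index $i$ is drawn $N_i$ times and that $m'$ distinct indices occur. Then $m^2\le m'\sum_iN_i^2$ and $\E\sum_iN_i^2=m+m(m-1)/n\le2m$, so $\E[m/m']\le2$. Hence $m'\ge\delta m/2$ with probability at least $1-\delta$. On this event, condition on the indices and apply the theorem with $m'$ in place of $m$.
\end{remark}

\section{Supplementary Results}\label{supp}
The lemmas of this section are used only for Theorem~\ref{ext}. They hold for all $\lambda>0$ and $1\le m\le n$. The first is a quadratic form version of a bound obtained in \cite{LGZ,GLZ} from a second order decomposition of resolvents.

\begin{lemma}\label{comparison}
Under \eqref{moment}, there is a random variable $\Theta$ such that $\|f\|_\lambda^2\le\Theta\|f\|_n^2$ for all $f\in\cH$, and $\E\Theta\le2+L\cN(\lambda)/(n\lambda)$.
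\end{lemma}

\begin{proof}
Let $\Delta=\|(A+\lambda I)^{-1/2}(A-\hat A_n)\|_{\HS}$. Since $\lambda\|f\|^2\le\|f\|_n^2$,
\[
\|f\|_\lambda^2-\|f\|_n^2=\langle(A-\hat A_n)f,f\rangle\le\Delta\|f\|\,\|f\|_\lambda
\le\frac{\Delta^2}{2\lambda}\|f\|_n^2+\frac12\|f\|_\lambda^2 .
\]
So we may take $\Theta=2+\Delta^2/\lambda$. Let $(u_j)$ be an orthonormal basis of $\cH$ with $Au_j=\mu_ju_j$. By the variance formula for an i.i.d.\ mean and \eqref{moment},
\[
n\,\E\Delta^2\le\E\big[\|\phi\|^2\|\phi\|_*^2\big]
=\sum_j\frac{\E[\|\phi\|^2\langle\phi,u_j\rangle^2]}{\mu_j+\lambda}\le L\cN(\lambda).\qedhere
\]
\end{proof}

The second lemma adds the subsampled curves one at a time. Comparing a projection with a one-dimensional update is the idea behind the analysis of the orthogonal greedy algorithm \cite{DT} and of its stochastic version \cite{GO}. The update used here is a stochastic gradient step for noiseless regression, as in \cite{BBG}, and \eqref{moment} is the usual moment condition for such steps \cite{BM}.

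\begin{lemma}\label{residual}
Under \eqref{moment}, there is a random $r\in\beta^*+\cH_m$ with
\[
\E\|r\|_n^2\le3\Big(\lambda+\frac{2L}{m}\Big)^2\|\beta^*\|_*^2 .
\]
\end{lemma}

\begin{proof}
For $1\le j\le m+1$, let
\[
r_j=\beta^*-P_{j-1}\beta^*,\qquad a_j=\E\|r_j\|^2,\qquad q_j=\E\|r_j\|_\lambda^2 .
\]
These expectations are finite because $\|r_j\|\le\|\beta^*\|$. The vector $r_j$ is orthogonal to $\phi_i$ for $i<j$ and independent of $\phi_i$ for $i\ge j$. Hence $\E\|r_j\|_n^2\le q_j$, and it is enough to bound $\min_{j\le m}q_j$.

From $\|r_j\|^2=\langle r_j,\beta^*\rangle\le\|r_j\|_\lambda\|\beta^*\|_*$ we get
\begin{equation}\label{orth}
a_j\le\|\beta^*\|_*\sqrt{q_j}.
\end{equation}
For $j\le m$, the shortest vector in $\beta^*+\cH_j$ is $r_{j+1}$, and this set contains $r_j-L^{-1}\langle r_j,\phi_j\rangle\phi_j$. Thus
\[
\|r_{j+1}\|^2\le\|r_j\|^2-\frac2L\langle r_j,\phi_j\rangle^2+\frac1{L^2}\|\phi_j\|^2\langle r_j,\phi_j\rangle^2 .
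\]
Take expectations and apply \eqref{moment} conditionally on $r_j$. This gives $a_{j+1}\le a_j-L^{-1}\E\langle Ar_j,r_j\rangle$, that is,
\[
q_j\le L(a_j-a_{j+1})+\lambda a_j .
\]
Put $Q=\sum_{j=1}^mj^2q_j$. Summation by parts, \eqref{orth} and the Cauchy--Schwarz inequality yield
\begin{align*}
Q&\le L\sum_{j=1}^m(2j-1)a_j+\lambda\sum_{j=1}^mj^2a_j\\
&\le(2L+\lambda m)\sum_{j=1}^mja_j\le(2L+\lambda m)\|\beta^*\|_*\sqrt{mQ}.
\end{align*}
So $Q\le m(2L+\lambda m)^2\|\beta^*\|_*^2$. Since $Q\ge\frac{m^3}{3}\min_{j\le m}q_j$, the lemma follows.
\end{proof}

\begin{remark}[Concluding Remarks]
Both rates in \cite{GS} follow from inequality \eqref{basic} and second moment computations. The same inequality shows that a subsample of size $m=\lceil n^{b/(1+b+2sb)}\rceil=o(n)$ is enough for every $b>1$ and $s\in[0,\frac12]$. Our constants $c_\delta$ grow polynomially in $1/\delta$, as does the bound on the noise term in \cite{GS}. We do not recover the logarithmic dependence on $1/\delta$ that \cite{RCR,LC} obtain for bounded features and Bernstein-type noise.
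\end{remark}

\begin{thebibliography}{99}

\bibitem{BM} F.~Bach and \'E.~Moulines, Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$, \emph{Advances in Neural Information Processing Systems} 26 (2013).

\bibitem{BBG} R.~Berthier, F.~Bach and P.~Gaillard, Tight nonparametric convergence rates for stochastic gradient descent under the noiseless linear model, arXiv:2006.08212 (2020).

\bibitem{CY} T.~T.~Cai and M.~Yuan, Minimax and adaptive prediction for functional linear regression, \emph{J. Amer. Statist. Assoc.} 107 (2012).

\bibitem{Cea} J.~C\'ea, Approximation variationnelle des probl\`emes aux limites, \emph{Ann. Inst. Fourier} 14 (1964).

\bibitem{DT} R.~A.~DeVore and V.~N.~Temlyakov, Some remarks on greedy algorithms, \emph{Adv. Comput. Math.} 5 (1996).

\bibitem{FT} D.~Filipovi\'c and V.~Tissot-Daguette, A kernel framework for linear operator equations, arXiv:2611.31626 (2026).

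\bibitem{GO} M.~Griebel and P.~Oswald, Stochastic subspace correction in Hilbert space, arXiv:1712.02111 (2017).

\bibitem{GLZ} Z.-C.~Guo, S.-B.~Lin and D.-X.~Zhou, Learning theory of distributed spectral algorithms, \emph{Inverse Problems} 33 (2017).

\bibitem{GS} N.~Gupta and S.~Sivananthan, Convergence analysis of regularised Nystr\"om method for functional linear regression, arXiv:2410.19312 (2024).

\bibitem{KPT} G.~Kriukova, S.~Pereverzyev Jr.\ and P.~Tkachenko, Nystr\"om type subsampling analyzed as a regularized projection, \emph{Inverse Problems} 33 (2017).

\bibitem{LC} J.~Lin and V.~Cevher, Optimal rates of sketched-regularized algorithms for least-squares regression over Hilbert spaces, \emph{International Conference on Machine Learning} (2018), arXiv:1803.04371.

\bibitem{LGZ} S.-B.~Lin, X.~Guo and D.-X.~Zhou, Distributed learning with regularized least squares, \emph{J. Mach. Learn. Res.} 18 (2017), arXiv:1608.03339.

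\bibitem{MR} J.~Mourtada and L.~Rosasco, An elementary analysis of ridge regression with random design, arXiv:2203.08564 (2022).

\bibitem{Mu} N.~M\"ucke, Reducing training time by efficient localized kernel regression, arXiv:1707.03220 (2017).

\bibitem{RD} J.~O.~Ramsay and C.~J.~Dalzell, Some tools for functional data analysis, \emph{J. Roy. Statist. Soc. Ser. B} 53 (1991).

\bibitem{RCR} A.~Rudi, R.~Camoriano and L.~Rosasco, Less is more: Nystr\"om computational regularization, \emph{Advances in Neural Information Processing Systems} 28 (2015), arXiv:1507.04717.

\bibitem{SZ} S.~Smale and D.-X.~Zhou, Learning theory estimates via integral operators and their approximations, \emph{Constr. Approx.} 26 (2007).

\bibitem{WW} C.~Wang and Y.~Wang, Random projections for spectral algorithms: optimal rates in Sobolev norms, arXiv:2610.30948 (2026).

\bibitem{WS} C.~K.~I.~Williams and M.~Seeger, Using the Nystr\"om method to speed up kernel machines, \emph{Advances in Neural Information Processing Systems} 13 (2000).

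\bibitem{YC} M.~Yuan and T.~T.~Cai, A reproducing kernel Hilbert space approach to functional linear regression, \emph{Ann. Statist.} 38 (2010).

\end{thebibliography}
\end{document}
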